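# Harmonic Output Codes and the Optimal Regret Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an output code can transform binary regret into multiclass regret. The code may use "don't cares", thresholds and importance weights, and the decoder is arbitrary. With $k$ classes and small binary regret $\epsilon$, the best possible guarantee is $\Theta(\min\{k\epsilon,\sqrt{\epsilon/\ln(1/\epsilon)}\})$. In more detail:

1. A code with entries in $\{-1,0,1\}$ has multiclass regret at most $(\pi+o(1))\sqrt{\epsilon/\ln(1/\epsilon)}$ for every $k$. This beats the $\sqrt\epsilon$ rate of sensitive error correcting output codes.
2. For $k\ge\epsilon^{-1/2}$, no code improves the constant $\pi$. For $k\ll 1/\sqrt{\epsilon\ln(1/\epsilon)}$, the all-pairs code is asymptotically optimal.
3. If a second round of training is allowed, the best guarantee independent of $k$ becomes $\Theta((\epsilon^4/\ln(1/\epsilon))^{1/5})$.

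## 1 Introduction

**Background:** An output code turns a multiclass problem into binary problems that are fixed before any learning takes place [4]. A row of the code may also ignore some labels, which are its "don't cares" [1]. A regret transform bounds the excess error of the decoded classifier in terms of the average excess error $\epsilon$ on the binary problems.

Langford and Beygelzimer [9] showed that the original error correcting output codes have no regret transform. Their SECOC reduction adds thresholds and importance weights, and achieves $4\sqrt\epsilon$ for any number of classes. They observed that don't cares also restore consistency, as in the all-pairs code, whose transform grows with $k$. They knew of no code with don't cares that does better than SECOC.

**Motivation:** How much are don't cares worth, and what is the best output code? We show that don't cares improve on SECOC by a factor of order $\sqrt{\ln(1/\epsilon)}$. We also show that thresholds and weights then add nothing for large $k$, even in the leading constant.

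| Reduction | Rounds | Regret for large $k$ |
|---|---|---|
| SECOC [9] | 1 | $4\sqrt\epsilon$ |
| Harmonic code (Theorems 1, 2) | 1 | $(\pi+o(1))\sqrt{\epsilon/\ln(1/\epsilon)}$, optimal |
| Theorem 3 | 2 | $\Theta((\epsilon^4/\ln(1/\epsilon))^{1/5})$, optimal |
| Error-correcting tournaments [3] | $O(\log k)$ | $O(\epsilon)$ |

The logarithm has a simple origin. A row that opposes two nearly tied labels distinguishes them only when the other labels in the row nearly cancel. An adversary can prevent this cancellation at one row density, but must spend probability mass to do so. A code using many densities forces the adversary to divide its mass among them. The best division is Zipf's law.

**General Comment:** As in [9], the guarantees are relative to the performance of the binary classifier and assume nothing about the data. All asymptotic notation refers to $\epsilon\to0$ and is uniform in $k$. All statements assume that $\epsilon$ is below an absolute constant.

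**Context:** Error-correcting tournaments [3] remove the square root by defining later binary problems through the solutions of earlier ones. Such adaptivity makes training harder to parallelize [2]. The lower bounds in [3] are constant multiples of $\epsilon$, so they leave open whether adaptivity is needed. To our knowledge, $O(\sqrt\epsilon)$ has remained the best $k$-independent transform without it. Other work studies the consistency of codes whose binary learners return real values [13, 8]. Kumoi [8] pairs binary problems by swapping two labels, a symmetry that we also use.

Several of our tools are borrowed. Random ternary codes of a single density appear in [1], and our distribution of densities resembles the degree distribution of LT codes [11]. Fourier analysis of sparse random sums is standard in Littlewood–Offord theory [5, 15]. The lower bounds use the link between 1-stable laws and the $\ell_1$ norm, familiar from sketching [6], and a finite form of Kac's recurrence argument [7].

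## 2 The Harmonic Reduction

Let $D$ be a distribution on $X\times\{1,\dots,k\}$. The regret $r(D,h)$ of a possibly randomized classifier $h$ is its error rate minus the Bayes error rate. We write $\Delta$ for the probability simplex, $\mathbf e_y$ for a unit vector, and $\mathbf 1_J$ for the indicator vector of a set $J$.

**Definition 1.** An *output code* is a finite measure $\mu$ on rows $a\in\mathbb R^k$ whose *loads* $W_y=\int|a_y|\,d\mu$ are finite and not all zero. Row $a$ turns $(x,y)$ into a binary example with features $\langle x,a\rangle$, label $\operatorname{sign}(a_y)$ and importance $|a_y|$. A *decoder* maps the predictions $b(x,a)\in\{-1,1\}$ on all rows to a possibly random label.

A zero entry is a don't care. Repeated rows may receive different predictions without affecting any argument below. All maps are assumed measurable.

Fix $x$ and its predictions, and let $p=D(\cdot\mid x)$. The weighted regret on row $a$ is $\frac12(|a\cdot p|-b(x,a)\,a\cdot p)$. Define

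$$N(p)=\int|a\cdot p|\,d\mu,\qquad S=\int b(x,a)\,a\,d\mu,\qquad R(p)=\tfrac12\big(N(p)-S\cdot p\big).$$

Thus $R(p)$ is the total weighted regret at $x$. We call $S_y$ the *score* of $y$. Note that $S\cdot q\le N(q)$ for every $q$. As in [9], the Costing reduction [16] removes the importances. The resulting binary regret is

$$r(\mu(D),b)=\frac{E_x R(p)}{E_y W_y}.$$

**Definition 2.** The *optimal regret transform* $\Psi_k(\epsilon)$ is the infimum, over codes and decoders, of the worst multiclass regret over all $X$, $D$ and $b$ with $r(\mu(D),b)\le\epsilon$.

For example, multiclass SECOC has rows $t\mathbf 1-\mathbf 1_s$, where $s$ is a Hadamard subset and $t$ is uniform on $[0,1]$. Its square root is unavoidable. Give two labels probabilities $\frac12\pm g$ in random order, and predict as if they were tied. The binary regret is at most $g^2$, and every decoder has regret at least $g$.

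**Definition 3.** Let $\mu_\rho$ be the law of a row whose entries are independently $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. The *harmonic output code* (HOC) of depth $\ell$ is

$$H_\ell=\frac1\ell\int_{e^{-\ell}/2}^{1/2}\mu_\rho\,\frac{d\rho}{\rho^2}.$$

In other words, $1/\rho$ is uniform on $[2,2e^\ell]$. Every load equals 1.

---
**Algorithm 1** HOC-Train (multiclass examples, binary learner $B$, depth $\ell$)

1. For each row $a$ of $H_\ell$, let $b(\cdot,a)=B(\{(x,a_y): (x,y)\text{ is an example},\ a_y\ne0\})$.
2. Return $b$.

---
**Algorithm 2** HOC-Predict (classifier $b$, example $x$, parameter $c$)

1. Find $\lambda\in\Delta$ minimizing $\max_{p\in\Delta}\,[\max_y p_y-\lambda\cdot p-cR(p)]$.
2. Return a label drawn from $\lambda$.

---
**Algorithm 3** HOC-Hard-Predict (classifier $b$, example $x$)

Return $\arg\max_y S_y$.

---

Algorithm 3 is the Hamming decoder of [1]. Section 4.1 shows that a sample of the rows suffices.

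## 3 The Main Theorem

Throughout the paper, let

$$L=\tfrac12\ln(1/\epsilon),\qquad \delta^*=\pi\sqrt{\epsilon/\ln(1/\epsilon)}.$$

**Theorem 1.** (Harmonic Regret Transform) *There is $\delta=(1+o(1))\delta^*$, depending only on $\epsilon$, with the following property. For all $k$, $D$ and $b$ with $r(H_L(D),b)\le\epsilon$, and with $c=\delta/(2\epsilon)$,*

$$r(D,\text{HOC-Predict})\le\delta,\qquad r(D,\text{HOC-Hard-Predict})\le2\delta .$$

The proof measures how much $N$ decreases when a distribution is flattened. Write $q\prec p$ if $q$ is a convex combination of permutations of $p$. For vectors in $\Delta$, this holds exactly when, for each $t$, the $t$ largest entries of $q$ sum to at most those of $p$ [12]. If $q\prec p$, then $F(q)\le F(p)$ for every symmetric convex $F$.

Consider $H_\ell$, a vector $p\in\Delta$, and a set $J$ of $n\ge2$ labels. Let $Y=\sum_{y\notin J}a_yp_y$ and

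$$\Phi(t)=\frac1{2\ell}\int_{e^{-\ell}/2}^{1/2}(1-\rho)^{n-2}\,E_{a\sim\mu_\rho}(|t|-|Y|)_+\,d\rho .$$

This function is even and convex, and $\Phi(0)=0$. We have $|Y+t|+|Y-t|=2|Y|+2(|t|-|Y|)_+$. Hence the rows with exactly one $1$ and one $-1$ on $J$ contribute $\sum_{i<j\in J}\Phi(p_i-p_j)$ to $N(p)$, plus a term that does not depend on the coordinates in $J$. The other rows contribute a convex function that is symmetric in those coordinates. So if $q$ agrees with $p$ outside $J$ and $q_J\prec p_J$, then

$$N(p)-N(q)\ \ge\sum_{i<j\in J}\big[\Phi(p_i-p_j)-\Phi(q_i-q_j)\big].\tag{1}$$

The first lemma says that the labels outside $J$ cannot obstruct every density at once.

**Lemma 1.** (Cancellation) *If $t>0$ and $n\le\omega_0<\omega_1\le\min\{1/t,e^\ell\}$, then*

$$\Phi(t)\ \ge\ \frac{t^2\ln^2(\omega_1/\omega_0)}{\pi\ell\,(\pi+2n/\omega_0)}\,(1-t\omega_1)(1-\omega_1e^{-\ell}).$$

*Proof.* Let $\psi(\omega)=\sum_{y\notin J}(1-\cos\omega p_y)$. Since the $p_y$ sum to at most 1,

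$$\psi(\omega)\le\omega,\qquad\int_0^\infty\frac{\psi(\omega)}{\omega^2}\,d\omega\le\frac\pi2 .$$

For $\rho\le\frac12$ and $z\in[0,2]$ we have $1-\rho z\ge(1-2\rho)^{z/2}$. Therefore

$$(1-\rho)^{n-2}E\cos\omega Y=(1-\rho)^{n-2}\prod_{y\notin J}\big(1-\rho(1-\cos\omega p_y)\big)\ge(1-2\rho)^{(\psi+n-2)/2}\ge0 .$$

The integral of this lower bound over $\rho$ is $(1-e^{-\ell})^{(\psi+n)/2}/(\psi+n)$. For $\omega\le\omega_1$, this is at least $(1-\omega_1e^{-\ell})/(\psi+n)$.

Now substitute the Fourier representation

$$(t-|Y|)_+=\frac{t^2}\pi\int_0^\infty\Big(\frac{\sin(t\omega/2)}{t\omega/2}\Big)^2\cos(\omega Y)\,d\omega$$

into $\Phi$. After taking expectations the integrand is nonnegative, so we may restrict it to $[\omega_0,\omega_1]$. There the squared factor is at least $1-t\omega_1$, which gives

$$\Phi(t)\ge\frac{t^2}{2\pi\ell}(1-t\omega_1)(1-\omega_1e^{-\ell})\int_{\omega_0}^{\omega_1}\frac{d\omega}{\psi+n}.$$

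The Cauchy–Schwarz inequality finishes the proof:

$$\ln^2\frac{\omega_1}{\omega_0}\le\int_{\omega_0}^{\omega_1}\frac{d\omega}{\psi+n}\int_{\omega_0}^{\omega_1}\frac{\psi+n}{\omega^2}\,d\omega\le\Big(\frac\pi2+\frac n{\omega_0}\Big)\int_{\omega_0}^{\omega_1}\frac{d\omega}{\psi+n}.\qquad\square$$

Take $\ell=L$, $\omega_0=L$ and $\omega_1=e^L/L$. For $n\le5$ and $t\le\sqrt\epsilon=e^{-L}$, the lemma gives $\Phi(t)\ge Kt^2$, where $K=(1-o(1))L/\pi^2$ depends only on $\epsilon$. By convexity,

$$\Phi(t)\ge Kt\min\{t,\sqrt\epsilon\}\qquad(t\ge0,\ n\le5).\tag{2}$$

**Lemma 2.** (Flattening) *For the code $H_L$, if $q\prec p\in\Delta$ and $g=\max_yp_y-\max_yq_y$, then*

$$N(p)-N(q)\ge4Kg\min\{g,\sqrt\epsilon/2\}.$$

*Proof.* Sort both vectors in decreasing order. It suffices to treat $0<g\le\sqrt\epsilon/2$, since convexity of $N$ along the segment from $q$ to $p$ then handles larger $g$.

We first reduce to at most five labels. Since $1-q_1\ge g$, there is $\theta\ge0$ with $\sum_{j\ge2}(q_j-\theta)_+=g$. Let $n\ge 2$ be the number of entries of $q$ above $\theta$, and put

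$$p'=(q_1+g,\theta,\dots,\theta,q_{n+1},\dots,q_k).$$

The partial sums of $p'$ equal those of $p$ at index 1, equal those of $q$ from index $n$ on, and are linear in between. The partial sums of $p$ are concave, so $p'\prec p$.

Let $\Gamma=q_1+g-\theta$. On the first $n$ labels, $p'=\theta\mathbf 1+\Gamma\mathbf e_1$ and $q=\theta\mathbf 1+\Gamma\alpha$. Here $\alpha$ is a probability vector with largest entry $\alpha_1=1-g/\Gamma$. Let $z=\max\{\alpha_1,1/5\}$. Let $\alpha'$ be the decreasing probability vector of length $n$ with $\lfloor1/z\rfloor$ entries equal to $z$ and at most one other nonzero entry. Then $\alpha\prec\alpha'$, so replacing $\alpha$ by $\alpha'$ in $q$ gives a vector $q'\succ q$.

The vectors $p'$ and $q'$ differ only on the set $J$ of the first $\min\{n,5\}$ labels. By (1) and convexity of $\Phi$,

$$N(p)-N(q)\ge N(p')-N(q')\ge\Phi(\Gamma)\Big(|J|-1-\sum_{i<j\in J}(\alpha'_i-\alpha'_j)\Big)=2\Phi(\Gamma)\,\Sigma,$$

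where $\Sigma=\sum_j(j-1)\alpha'_j=\sum_{l\ge1}(1-lz)_+$.

If $\Gamma\ge2g$, then $z=\alpha_1\ge\frac12$ and $\Sigma=g/\Gamma$. The bound is then at least $\Phi(2g)\ge4Kg^2$.

If $\Gamma<2g$, then $\Phi(\Gamma)\ge K\Gamma^2$ and $\alpha_1<\frac12$. When $\alpha_1\le\frac15$ we have $\Sigma=2$, and otherwise $\Sigma\ge2-3\alpha_1$. In both cases $\Sigma\ge2(1-\alpha_1)^2=2g^2/\Gamma^2$, so the bound is again at least $4Kg^2$. $\square$

*Proof of Theorem 1.* Let $\delta=\sqrt{\epsilon/(2K)}$. Then $\delta=(1+o(1))\delta^*$ and $4\delta\le\sqrt\epsilon$. All loads are 1, so $E_xR(p)\le\epsilon$.

Fix $x$. By the minimax theorem, the optimal value in Algorithm 2 is the supremum of $g-c\,ER(P)$ over random vectors $P\in\Delta$, where

$$q=EP,\qquad g=E\max_yP_y-\max_yq_y .$$

Let $p^*$ be the expectation of $P$ sorted in decreasing order. Then $q\prec p^*$, and their largest entries differ by $g$. Moreover,

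$$2\,ER(P)\ge EN(P)-N(q)\ge N(p^*)-N(q).\tag{3}$$

By Lemma 2, $c\,ER(P)\ge g\min\{g,\sqrt\epsilon/2\}/(2\delta)\ge g-\delta/2$. The optimal value is therefore at most $\delta/2$, so the multiclass regret at $x$ is at most $\delta/2+cR(p)$. Averaging over $x$ proves the first claim.

For the second claim, suppose that $d=p_i-p_j\ge0$ while $S_j\ge S_i$. Let $\bar p$ be $p$ with these two entries replaced by their average. Then $S\cdot p\le S\cdot\bar p\le N(\bar p)$, so

$$2R(p)\ge N(p)-N(\bar p).\tag{4}$$

By (1) and (2) with $J=\{i,j\}$, the right side is at least $Kd\min\{d,\sqrt\epsilon\}$. It follows that

$$d\le\delta+(\delta/\epsilon)R(p).\tag{5}$$

Take $i$ to be a most probable label and $j$ the predicted label, and average over $x$. $\square$

## 4 Applications and Corollaries

### 4.1 Short Codes

**Corollary 1.** (Logarithmic Length) *For every $k$ there is a ternary matrix with $n=\lceil\epsilon^{-3}\ln 2k\rceil$ equally weighted rows for which both bounds of Theorem 1 hold up to a factor $1+o(1)$.*

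*Proof.* The total mass $M$ of $H_L$ is at most $2/(L\sqrt\epsilon)$. Draw $n$ independent rows from $H_L/M$, give each mass $M/n$, and let $\hat N$ be the function $N$ of this code. Symmetrization and the contraction principle [10] give

$$E\sup_{p\in\Delta}|\hat N(p)-N(p)|\le4M\sqrt{2\ln(2k)/n}\le12\epsilon/L .$$

Fix a sample with deviation at most $\tau=12\epsilon/L$. Its loads $\hat N(\mathbf e_y)$ are at most $1+\tau$. Inequality (4) and the first inequality of (3) hold with $\hat N$, so they hold with $N$ once $R$ is replaced by $R+\tau$. Since $E_x[R+\tau]\le(1+o(1))\epsilon$, the rest of the proof applies. $\square$

### 4.2 Cost Sensitive Classification

Given a cost vector $\mathbf c\in[0,\infty)^k$, let row $a$ create an example with label $\operatorname{sign}(a\cdot\mathbf c)$ and importance $|a\cdot\mathbf c|$. Predict a label of least score.

**Corollary 2.** (Cost Sensitive Regret Transform) *With the code $H_L$, binary regret at most $\epsilon$ implies cost-sensitive regret at most $(2+o(1))\delta^*Z$, where $Z$ is the expected sum of costs.*

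*Proof.* Let $v=E[\mathbf c\mid x]$. The weighted regret at $x$ is $R(v)$, and the expected importance is $EN(\mathbf c)\le Z$. Hence $E_xR(v)\le\epsilon Z$. Apply (5) to $v/\|v\|_1$, with $i$ the predicted label and $j$ a cheapest label. The regret at $x$ is at most $\delta\|v\|_1+(\delta/\epsilon)R(v)$, whose expectation is at most $2\delta Z$. $\square$

### 4.3 Unknown Binary Regret

**Corollary 3.** (One Code for All $\epsilon$) *Consider the code $\sum_{j\ge1}H_{2^j}/(j(j+1))$ with its zero row deleted. Under Hamming decoding, it has regret $O(\delta^*\ln\ln(1/\epsilon))=o(\sqrt\epsilon)$ for all small $\epsilon$ simultaneously.*

*Proof.* All loads are 1, and every component contributes a nonnegative amount to the right side of (4). The component with $L/2<2^j\le L$ contributes at least $K'd\min\{d,\sqrt\epsilon\}$, where $K'=\Omega(L/\ln^2L)$. So (5) holds with $\delta=\sqrt{\epsilon/(2K')}$. $\square$

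### 4.4 Few Classes

That the all-pairs transform scales with $k$ is noted in [9]. We record the constant, because Section 5 matches it.

**Corollary 4.** (Combined Upper Bound) *Let $\delta_k=\min\{(k-1)\epsilon,\delta^*\}$. Then $\Psi_k(\epsilon)\le(1+o(1))\delta_k$.*

*Proof.* Give each row $\mathbf e_i-\mathbf e_j$ with $i<j$ mass $1/(k-1)$. All loads are 1, and for sorted $p$,

$$N(p)=\frac2{k-1}\sum_{t<k}(p_1+\dots+p_t)-1 .$$

Thus (3) gives $ER(P)\ge g/(k-1)$, and Algorithm 2 with $c=k-1$ has regret at most $(k-1)\epsilon$. Theorem 1 gives the other term. $\square$

## 5 No Output Code Does Better

**Theorem 2.** (Optimality) *For all $k\ge2$, $\Psi_k(\epsilon)\ge\delta_k/5$. If $(k-1)\epsilon/\delta^*$ tends to $0$ or to $\infty$, then*

$$\Psi_k(\epsilon)=(1+o(1))\min\Big\{(k-1)\epsilon,\ \pi\sqrt{\epsilon/\ln(1/\epsilon)}\Big\}.$$

The second case includes all $k\ge\epsilon^{-1/2}$.

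The adversary hides two nearly tied labels in a heavy-tailed background. Let $\xi$ have the totally skewed 1-stable law, which satisfies [14, Chapter 1]

$$Ee^{-s\xi}=e^{s\ln s}\ \ (s>0),\qquad|Ee^{\mathrm i\omega\xi}|=e^{-\pi|\omega|/2},\qquad\Pr(\xi>t)=O(1/t)\ \ (t\to\infty).$$

For independent copies $\xi_y$, these properties have three consequences.

(a) By Fourier inversion, $\sum_ya_y\xi_y$ has density at most $2/(\pi^2\sum_y|a_y|)$.

(b) By comparing Laplace transforms, the average of $n$ copies is distributed as $\xi+\ln n$.

(c) By Markov's inequality with $s=e^{t-1}$, $\Pr(\xi<-t)\le\exp(-e^{t-1})$.

We also use the following elementary bound:

$$\text{if $Y$ has density at most $f$, then }E(|t|-|Y|)_+\le ft^2.\tag{6}$$

*Proof.* Fix a code and a decoder. We use only $n=\min\{k,\lfloor e^L\rfloor\}$ labels, chosen so that their mean load $\bar W$ is positive. Let $\gamma=L^{-1/4}$ and $0<g\le\delta^*$.

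*The distribution.* Draw a uniform ordered pair $(i,j)$ of distinct labels, and draw $h$ uniformly from $[\gamma,2\gamma]$. Set

$$q_i=q_j=h,\qquad q_y=\frac{\xi_y+\sqrt L}{nL}\quad(y\ne i,j),\qquad v=q+g(\mathbf e_i-\mathbf e_j).$$

The classifier predicts $\operatorname{sign}(a\cdot q)$, with a fixed convention at zero.

Let $G$ be the event that the entries $q_y$ with $y\ne i,j$ all lie in $[0,\gamma/2]$ and sum to at most $1+\gamma$. By (c), the probability of a negative entry is at most $n\exp(-e^{\sqrt L-1})=o(1)$. The probability of an entry above $\gamma/2$ is $O(1/(\gamma L))$. By (b), the probability that the sum is too large is at most $\Pr(\xi>\gamma L-\sqrt L)$. Hence $\Pr(G)=1-o(1)$. On $G$ we have $v\ge0$ and $\|v\|_1\le1+5\gamma$.

Let $x$ record all the random choices. For $x\in G$, put $D(dx,y)=\Pr(dx)\,v_y/(1+5\gamma)$. Place the remaining mass on one more point, with a uniform label and optimal binary predictions. By symmetry the label is uniform under $D$, so the expected importance is $\bar W$.

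The decoder sees a function of $q$. Given $q$ and the unordered pair $\{i,j\}$, the mean of $v$ is $q$. On $G$ we have $\max_yv_y=\max_yq_y+g$. So the multiclass regret is at least

$$g\Pr(G)/(1+5\gamma)=(1-o(1))\,g.\tag{7}$$

*The binary regret.* Fix a row, restricted to the $n$ labels, and by homogeneity assume $\|a\|_1=1$. Let

$$u_{ij}=E\big[(g|a_i-a_j|-|a\cdot q|)_+\ \big|\ \{i,j\}\big].$$

Averaging over the two orders of the pair shows that the weighted regret of this row is at most $\sum_{i<j}u_{ij}/(n(n-1))$. Here we have dropped the restriction to $G$, which can only increase the bound. Fix $\beta\in(0,1)$ and divide the pairs into three groups.

1) *Pairs with $|a_i+a_j|\ge\gamma|a_i-a_j|$.* The randomness of $h$ bounds the density of $a\cdot q$ by $1/(\gamma|a_i+a_j|)$. By (6), $u_{ij}\le g^2|a_i-a_j|/\gamma^2$. These pairs contribute at most $(n-1)g^2/\gamma^2$.

In every remaining pair, the two entries have opposite signs and

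$$(a_i-a_j)^2\le\frac{4|a_ia_j|}{1-\gamma^2},\qquad\min\{|a_i|,|a_j|\}>\frac{1-\gamma}2(|a_i|+|a_j|).$$

2) *Remaining pairs with $|a_i|+|a_j|\le\beta$.* By (a), the density of $a\cdot q$ is at most $2nL/(\pi^2(1-\beta))$. The sum of $|a_ia_j|$ over pairs of opposite signs is at most $1/4$. By (6), these pairs contribute at most $2nLg^2/(\pi^2(1-\beta)(1-\gamma^2))$.

3) *All other pairs.* Since $\gamma\le1/9$, both entries exceed $4\beta/9$ in absolute value. Fewer than $9/(4\beta)$ entries are this large, so each label lies in at most $c_\beta=\lceil9/(4\beta)\rceil-2$ such pairs. Since $u_{ij}\le g(|a_i|+|a_j|)$, these pairs contribute at most $c_\beta g$.

Now integrate over the rows, using $\int\|a\|_1d\mu=n\bar W$ and $2L/\pi^2=\epsilon/(\delta^*)^2$. Since $\gamma^{-2}=o(L)$, we obtain

$$\frac{r(\mu(D),b)}\epsilon\le\frac{1+o(1)}{1-\beta}\cdot\frac n{n-1}\Big(\frac g{\delta^*}\Big)^2+\frac{c_\beta\,g}{(n-1)\epsilon}.\tag{8}$$

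*The choice of $g$.* Note that $e^L\epsilon/\delta^*\to\infty$, so $\min\{(n-1)\epsilon,\delta^*\}=\delta_k$. Also $c_{3/4}=1$.

With $\beta=3/4$ and $g=\delta_k/4$, the right side of (8) is at most $3/4+o(1)$. Then (7) proves the first claim.

If $(k-1)\epsilon/\delta^*\to0$, take $\beta=3/4$ and let $g$ be any fixed fraction below 1 of $(k-1)\epsilon$. If $(k-1)\epsilon/\delta^*\to\infty$, then $(n-1)\epsilon/\delta^*\to\infty$ and $n\to\infty$. In this case take an arbitrarily small fixed $\beta$ and $g=(1-\beta)\delta^*$. In both cases the right side of (8) is eventually below 1, and (7) matches Corollary 4. $\square$

## 6 A Second Round

A *two-round reduction* first applies a code $\mu_1$. At each $x$, it then applies a code $\mu_2$ chosen as a function of the first-round predictions at $x$. Its loads must be bounded, though the bound may depend on the reduction. The decoder sees the predictions of both rounds. The binary examples are pooled, so the binary regret is $E_x[R_1+R_2]$ divided by the expected total importance.

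**Theorem 3.** (Two-Round Regret Transform) *For $k\ge1/\epsilon$, the optimal regret transform of two-round reductions is $\Theta\big((\epsilon^4/\ln(1/\epsilon))^{1/5}\big)$.*

In this section, let $m=\lceil(\epsilon L)^{-1/5}\rceil$ and $\delta=m\epsilon$. We must show that the optimal transform is $\Theta(\delta)$.

### 6.1 The Reduction

The first round ranks the labels. If the best label is ranked low, then the labels above it must be nearly as good on average. The second round can therefore concentrate its thresholds near that average.

*First round.* Use $H_{2L}$, and let $I_n$ be the set of the $n$ labels of highest score. Fix $x$ and a most probable label $i$. Suppose that $n\le1/\delta$ and $i\notin I_n$, and let $u=p_i-\frac1n\sum_{y\in I_n}p_y$. We claim that

$$\min\{u,\ mnLu^2\}=O(mR_1).\tag{9}$$

For $t\le n$, let $J$ consist of $i$ and the $t$ least probable labels of $I_n$. Let $d_t$ be the smallest gap between $p_i$ and the probabilities of these $t$ labels. For $j\in J$, let $p^j$ be $p$ with entries $i$ and $j$ swapped. Since $S\cdot p^j\ge S\cdot p$ and $N(p^j)=N(p)$,

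$$2R_1\ge\frac1{t+1}\int\Big(\sum_{j\in J}|a\cdot p^j|-\Big|\sum_{j\in J}a\cdot p^j\Big|\Big)\,dH_{2L}.$$

The integrand is nonnegative. Suppose that $a_j=1$, $a_{j'}=-1$, and $a$ vanishes elsewhere on $J$. Then $a\cdot p^j\ge Y+d_t$ and $a\cdot p^{j'}\le Y-d_t$, so the integrand is at least $2(d_t-|Y|)_+$. Summing over the $t(t+1)$ ordered pairs gives $2R_1\ge t\,\Phi(d_t)$.

Apply Lemma 1 with $\omega_0=2t$ and $\omega_1=2t\sqrt m$ to arguments up to $1/(2\omega_1)$, and use convexity beyond that. Since $\omega_1e^{-2L}\le2/\sqrt m$ and $\ln m=\Theta(L)$, we get $R_1=\Omega(L\min\{td_t^2,d_t/\sqrt m\})$. Hence

$$u=\frac1n\sum_{t\le n}d_t=O\Big(\sqrt{R_1/(nL)}+\sqrt m\,R_1\Big),$$

which implies (9).

*Second round.* Every row has mass $1/m$. The initial stage consists of the all-pairs rows on $I_m$. There is then one stage for each $n=m,2m,4m,\dots$ with $n\le1/\delta$. Its rows are

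$$\mathbf e_y-\tfrac1n\mathbf 1_{I_n}-t\mathbf 1\qquad(y\in I_{2n},\ t\in G_n).$$

The grid $G_n$ is a union over the *scales* $s\in\{\delta,2\delta,4\delta,\dots\}$ with $s\le4/n$. Scale $s$ contributes the points of $[-s,s]$ that are multiples of

$$h_{n,s}=\min\{s/6,\ \delta+mnLs^2\}.$$

Summing over scales gives $|G_n|=O(L+(\delta mnL)^{-1/2})=O(L+m\sqrt{m/n})$. Stage $n$ adds at most $11|G_n|/m$ to any load, and there are $O(L)$ stages. So all loads are $O(1)$, and $E_x[R_1+R_2]=O(\epsilon)$.

The decoder keeps an incumbent, initially a label with the most wins in $I_m$. At stage $n$ it counts the positive predictions of each $y\in I_{2n}$. A label of largest count replaces the incumbent if its count is strictly larger.

*Proof of the upper bound.* Suppose that, at one threshold of a stage, the prediction is positive for $y$ and negative for $z$. These two rows then have regret at least $(p_z-p_y)/m$. Each replacement involves such a threshold, so all replacements together lower the incumbent's probability by at most $mR_2$. It therefore suffices to find one moment when the incumbent has regret $O(\delta+mR_1+mR_2)$.

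If $i\in I_m$, then (4) for the all-pairs rows bounds the first incumbent's regret by $2mR_2$.

Otherwise, let $n$ be the last stage with $i\notin I_n$, and note that $p_i\le u+1/n$. If $u\ge1/n$, then (9) gives $p_i\le2u=O(mR_1)$. If $u<1/n$ and $i\notin I_{2n}$, then $n$ is the final stage and $p_i\le4\delta$. In both cases every label is good enough.

In the remaining case, $u<1/n$ and $i\in I_{2n}$. Let $w$ be the incumbent after stage $n$, and let $d=p_i-p_w\le2/n$. Let $s$ be the least scale that is at least $\max\{u,d\}$. Then $[u-d,u]\subseteq[-s,s]$.

Suppose that $d\ge3h_{n,s}$. Then some threshold lies in the middle third of this interval. A wrong prediction there for $i$ or $w$ costs at least $d/(3m)$. If both predictions are right, then some other threshold is positive for $w$ and negative for $i$, because $w$ has the largest count. Either way, $d\le3mR_2$.

Suppose instead that $d<3h_{n,s}$. Then $d<s/2$, so minimality of $s$ gives $s=\delta$ or $s<2u$. By (9), $d=O(\delta+mR_1)$.

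Averaging over $x$ gives regret $O(\delta)$. $\square$

### 6.2 The Lower Bound

The adversary uses two nested backgrounds. Given $n$ labels, a *mask* with core size $\kappa\in[2,n]$ and damping $\Lambda\ge1$ is drawn as follows. Order the labels at random. The first $\kappa$ labels form the *core* $B_1$. They are followed by blocks $B_2,\dots,B_T$ of size $\kappa-1$, where $T=\lfloor n/\kappa\rfloor$. The mask is

$$U=u_1\mathbf 1_{B_1}+\sum_{t=2}^T\frac{u_t}{t\Lambda}\mathbf 1_{B_t},$$

where $u_1$ is uniform on $[1,2]$ and the other $u_t$ are uniform on $[0,1]$, all independently.

**Lemma 3.** (Masking) *Let $V$ be a random vector supported on the core, with $\|V\|_1\le s_1$ and $\|V\|_2\le s_2$. Suppose that its entries, listed by position in the ordering, are exchangeable and independent of the ordering and the $u_t$. Then for all $a\in\mathbb R^n$, $\theta\in\mathbb R$ and $\sigma>0$,*

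$$E\big(|a\cdot V|-|\theta+\sigma\,a\cdot U|\big)_+\le\frac{\|a\|_1}n\Big(\frac{9\Lambda s_2^2}\sigma+\frac{2s_1}T\Big).$$

*Proof.* Index the labels by position, and write $a(B)=\sum_{y\in B}a_y$. Given the ordering, $\sigma\,a\cdot U$ has density at most $1/(\sigma M)$, where

$$M=\max\Big\{|a(B_1)|,\ \max_{t\ge2}\frac{|a(B_t)|}{t\Lambda}\Big\}.$$

For a core position $i$, call a set $B$ *large* if $|a(B)|\ge|a_i|/2$. Let $\tau_i$ be the first $t$ for which $B_t$ is large, or $\infty$ if there is none. Then $M\ge|a_i|/(2\Lambda\tau_i)$.

Condition on the label in position $i$. The blocks $B_1\setminus\{i\},B_2,\dots,B_T$ are exchangeable. If $\tau_i>t\ge1$, then the first of these blocks is large and the next $t-1$ are not. That event is as likely as the event that the $t$-th block is the first large one. The latter events are disjoint, so $\sum_{t=1}^T\Pr(\tau_i>t)\le1$. Consequently,

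$$\Pr(\tau_i=\infty)\le1/T,\qquad E[\tau_i\,I(\tau_i<\infty)]\le2 .$$

Write $V=\bar V\mathbf 1_{B_1}+V'$, where $\bar V$ is the mean of $V$ on the core. The terms $a_iV'_i$ with $\tau_i=\infty$ have expected total absolute value at most $2s_1\|a\|_1/(nT)$. Let $Q$ be the rest of $a\cdot V$.

Given the multiset of entries of $V$, the vector $V'$ has mean zero and covariance at most $\|V'\|_2^2/(\kappa-1)$ times the identity. So for a fixed ordering,

$$EQ^2\le\frac{s_2^2}\kappa\Big(a(B_1)^2+2\sum_{\tau_i<\infty}a_i^2\Big)\le\frac{Ms_2^2}\kappa\Big(|a(B_1)|+4\Lambda\sum_{\tau_i<\infty}\tau_i|a_i|\Big).$$

If $M=0$, then $Q=0$. Otherwise, (6) bounds the contribution of $Q$ by $EQ^2/(\sigma M)$. Its average over orderings is at most $(1+8\Lambda)s_2^2\|a\|_1/(\sigma n)$. $\square$

*Proof of the lower bound.* Use $n=\lfloor1/\epsilon\rfloor$ labels whose mean first-round load $\bar W_1$ is positive. Let $U_1$ be a mask on them with core size $m$ and damping $L$, and call its core $J$. Using fresh randomness, let $U_2$ be a mask on $J$ with core size 2 and damping 1. Let $(i,j)$ be its core in an independent random order. For a small constant $c$, put $\eta=cm^2\epsilon$ and $g=cm\epsilon$, and define

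$$q=U_1/m,\qquad q'=q+\eta U_2,\qquad v=q'+g(\mathbf e_i-\mathbf e_j).$$

Then $v\ge0$, $\|v\|_1\le5$, and $v_y\ge1/m$ on $J$. Let $x$ record the random choices, and let $D(dx,y)$ be proportional to $\Pr(dx)\,v_y$. The classifier predicts $\operatorname{sign}(a\cdot q)$ in the first round and $\operatorname{sign}(a\cdot q')$ in the second. The labels $i$ and $j$ maximize $q'$, and their order is hidden. So the multiclass regret is at least $g/5$.

In the first round, a row has regret at most $(|a\cdot V|-|a\cdot q|)_+$, where $V=v-q$. We have $\|V\|_2=O(\eta)$ and $\|V\|_1=O(\eta L)$. Lemma 3 with $\sigma=1/m$ gives

$$ER_1(v)=O(Lm\eta^2+\eta Lm/n)\,\bar W_1=O(c\epsilon)\,\bar W_1 .$$

For the second round, condition on the first mask. This fixes $\mu_2$ and its mean load $\bar W_2$ on $J$. Apply Lemma 3 on $J$ with $\theta=a\cdot q$, $\sigma=\eta$ and $V=v-q'$. The conditional expectation of $R_2(v)$ is

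$$O(g^2/\eta+g/m)\,\bar W_2=O(c\epsilon)\,\bar W_2 .$$

Before $D$ is normalized, the expected importance is at least $\bar W_1+E\bar W_2$. The first term follows from symmetry and $\|v\|_1\ge1$, and the second from $v_y\ge1/m$ on $J$. The binary regret is therefore $O(c\epsilon)$, which is at most $\epsilon$ when $c$ is small enough. $\square$

## 7 Discussion

**The hard distribution.** When $k$ is large, the $t$-th largest background probability in Theorem 2 is of order $1/(tL)$ over most scales. Output codes are thus weakest on two close contenders followed by a Zipf tail. By Theorem 3, a second round still leaves a polynomial gap from a linear transform.

**Randomized encodings.** Theorem 2 also covers reductions that randomize the binary label and importance. Replace each binary problem by the row whose entry $a_y$ is the expected signed importance given $y$. This preserves the weighted regret and does not increase the expected importance, so the same adversary works.

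**What is not determined.** The constant $\pi$ is attained by a randomized decoder, for which we claim no efficient implementation. For deterministic decoders and large $k$, our bounds place the constant between $\pi$ and $2\pi$. When $k$ is of order $1/\sqrt{\epsilon\ln(1/\epsilon)}$, they determine $\Psi_k$ only up to a constant factor.

**Practical scope.** The gain over SECOC is asymptotic, and our error terms decay slowly. The analysis also says nothing about how hard the harmonic rows are for a given learner. We have run no experiments.
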